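# Likelihood ratio tests for the latent dimension of a random graph: a Wilks phenomenon of Tracy–Widom type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test of latent dimension $d$ against dimension $d+k$ in the logistic latent space model on $n$ nodes. The case $d=0$ tests the $\beta$-model itself. The hypothesis is singular, the likelihood is not concave, and every node carries nuisance parameters. We prove that a Wilks phenomenon nevertheless holds for dense graphs. If $\Lambda_n$ is twice the log-likelihood ratio, then $(\Lambda_n-2kn)/(2n^{1/3})$ converges to the sum of the $k$ largest points of the GOE Airy process, which is the Tracy–Widom law when $k=1$. Neither the normalization nor the limit depends on $d$ or on the node parameters. The reason is that maximum likelihood implicitly rescales the residual matrix so that its variance profile is doubly stochastic.

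## 1 Introduction

In the $\beta$-model [Chatterjee et al. (2011)], an undirected graph has independent edges $a_{ij}$ with log-odds $\beta_i+\beta_j$. This accounts for unequal degrees and nothing else. A standard way to add homophily and transitivity is to give each node a latent position $z_i\in\mathbb R^d$ and set

$$\operatorname{logit}\mathbb P(a_{ij}=1)=\beta_i+\beta_j+z_i^\top z_j \tag{1}$$

[Hoff (2005), Ma et al. (2020)].

Yan et al. (2023) proved that likelihood ratio tests (LRTs) of specified and homogeneous nulls in the $\beta$-model have the usual chi-square calibration, although the number of parameters grows. A null limit that is free of nuisance parameters in this way is called a Wilks phenomenon [Fan et al. (2001)]. They asked for a theory covering general models in which the law of an edge depends on the parameters of its two endpoints.

Their tests presuppose the model. We consider the prior question of whether the $\beta$-model holds or, more generally, whether $d$ latent dimensions suffice. Does the LRT for this question still have a nuisance-free limit? We obtain three results.

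- For testing dimension $d$ against $d+k$, the statistic $(\Lambda_n-2kn)/(2n^{1/3})$ has a limit that depends only on $k$.
- To the order of its fluctuations, $\Lambda_n$ is $n/2$ times the sum of the squares of the $k$ largest eigenvalues of the Sinkhorn-scaled noise matrix.
- The statistic is about twice its nominal degrees of freedom, so chi-square calibration rejects a true null with probability tending to one. The new calibration selects the true dimension with any prescribed asymptotic probability.

The main difficulty is that edges have unequal variances. Even the quadratic approximation to the likelihood is then a *weighted* low-rank approximation problem, which is NP-hard in the worst case [Gillis and Glineur (2011)]. We need its value to relative precision $o(n^{-2/3})$. We first prove a variational inequality of much lower precision. We then show that eigenvectors near the spectral edge are almost insensitive to the weights (Lemma 1). This allows us to magnify any near-maximizer until the low-precision inequality applies.

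### 1.1 Related work

High-dimensional LRT theory for binary data has mainly treated linear hypotheses [Sur et al. (2019), Yan et al. (2023), Chardon et al. (2026)]. For model (1), Ma et al. (2020) give estimation rates and Tian et al. (2026) study inference for the node parameters. Chi-square limits are known to fail at singularities in fixed dimension [Drton (2009)].

The closest antecedents are LRTs for a multiplicative interaction in a two-way table. With Gaussian errors the test is a function of Wishart eigenvalues [Johnson and Graybill (1972)], the largest of which has a Tracy–Widom limit [Johnstone (2001)]. Haberman (1981) found a Wishart limit for contingency tables of fixed size. In those problems the variances are constant or factorize over rows and columns, so a singular value decomposition solves the quadratic problem. Neither property holds in (1).

Tracy–Widom tests for block models use statistics defined directly from eigenvalues [Bickel and Sarkar (2016), Lei (2016), Wu et al. (2026)]. Landa et al. (2022) proposed Sinkhorn scaling of variances as a preprocessing step for rank estimation. Here that scaling is produced by the likelihood. Guionnet et al. (2022) give leading-order Bayesian asymptotics for low-rank models with unequal variances.

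Our variational inequality uses the elementary half of the norm formula of Lehner (1999). Lemma 1 is related to eigenstate thermalization [Cipolloni et al. (2021), Adhikari et al. (2024)], but it has to hold uniformly over a spectral subspace of growing dimension. We know of no earlier limit theorem for the LRT of the dimension in (1).

Section 2 states the results and Section 3 discusses their scope. Section 4 derives them from seven lemmas, which are proved in Section 5.

## 2 Wilks-type theorems for the latent dimension

Fix integers $d\ge0$, $k\ge1$ and a constant $M>0$. Write $\theta_i=(\beta_i,z_i)$, and let $\Theta(\theta)$ be the $n\times n$ matrix with entries $\beta_i+\beta_j+z_i^\top z_j$. Let $\mathcal M_d$ be the set of such matrices with $z_i\in\mathbb R^d$, $|\beta_i|\le M$ and $|z_i|\le M$. Put

$$\ell(\Theta)=\sum_{i<j}\{a_{ij}\Theta_{ij}-\log(1+e^{\Theta_{ij}})\},\qquad \Lambda_n=2\Big\{\max_{\mathcal M_{d+k}}\ell-\max_{\mathcal M_d}\ell\Big\}.$$

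Both maxima are global. The true parameter $\theta^*$ is deterministic and may change with $n$.

**Condition 1.** For a fixed $c_0>0$, we have $z_i^*\in\mathbb R^d$, $|\beta_i^*|\le M-c_0$, $|z_i^*|\le M-c_0$ and $n^{-1}\sum_i(z_i^*-\bar z^*)(z_i^*-\bar z^*)^\top\succeq c_0I$.

For the $\beta$-model only the bound on $\beta_i^*$ is required.

Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the GOE Airy point process. It is the limit of the points $n^{2/3}(\lambda_j-2)$ for the Gaussian orthogonal ensemble with limiting spectrum $[-2,2]$. Let $F_k$ be the distribution function of $\mathfrak a_1+\cdots+\mathfrak a_k$. It is continuous because the process has correlation densities, and $F_1$ is the Tracy–Widom law.

**Theorem 1.** *Uniformly over parameters satisfying Condition 1,*

$$\sup_x\left|\mathbb P\left(\frac{\Lambda_n-2kn}{2n^{1/3}}\le x\right)-F_k(x)\right|\to0 .$$

Thus $k$ plays the role of the degrees of freedom in the classical theorem.

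To describe the mechanism, let $\mu(x)=e^x/(1+e^x)$, $\Theta^*=\Theta(\theta^*)$, $p_{ij}=\mu(\Theta^*_{ij})$ and $v_{ij}=p_{ij}(1-p_{ij})$, including for $i=j$. By Sinkhorn (1964), there are unique $q_i>0$ with

$$q_i^{-2}=\frac1n\sum_jv_{ij}q_j^2 . \tag{2}$$

Introduce independent auxiliary loops $a_{ii}\sim\mathrm{Bernoulli}(p_{ii})$, which do not enter $\ell$, and define

$$W_{ij}=\frac{q_iq_j(a_{ij}-p_{ij})}{\sqrt n},\qquad s_{ij}=q_i^2v_{ij}q_j^2,\qquad S_{ij}=\mathbb EW_{ij}^2=\frac{s_{ij}}n .$$

By (2), $S$ is doubly stochastic. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W$.

**Theorem 2.** *Under Condition 1, there is $c>0$ such that*

$$\Lambda_n=\frac n2\sum_{j=1}^k\lambda_j^2+O_p(n^{1/3-c}). \tag{3}$$

The level $\alpha$ test rejects when $\Lambda_n>2kn+2n^{1/3}F_k^{-1}(1-\alpha)$.

**Corollary 1.**

*(a) Let $r=kn+O(1)$ be the number of additional free parameters. Under Condition 1, $(\Lambda_n-r)/\sqrt{2r}\to\infty$ in probability.*

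*(b) Suppose instead that $\Theta^*\in\mathcal M_{d+k}$ and that the $(d+1)$th largest eigenvalue of $\sum_i(z_i^*-\bar z^*)(z_i^*-\bar z^*)^\top$ exceeds $C\sqrt n$, with $C$ a large constant. Then the power of the test tends to one.*

*(c) Suppose Condition 1 holds with $d<d_{\max}$, where $d_{\max}$ is fixed. Let $\hat d$ be the smallest dimension not rejected against $d_{\max}$ at level $\alpha$, or $d_{\max}$ if there is none. Then $\mathbb P(\hat d=d)\to1-\alpha$.*

Here is the intuition for the centering when $k=1$. Ignoring nuisance parameters and cubic terms, $\Lambda_n/n$ is the maximum of

$$x^\top Wx-\tfrac12\sum_ix_i^2\Upsilon_i,\qquad \Upsilon_i=\sum_js_{ij}x_j^2 .$$

For positive weights $m_i$, the form $x^\top Wx$ is essentially at most $\sum_ix_i^2/m_i+n^{-1}\sum_im_i\Upsilon_i$. Choosing $m_i=2/\Upsilon_i$ bounds the maximum by $2$ for every variance profile.

The fluctuations require a finer estimate. For a vector or an $n\times k$ matrix $X$, define its energy by

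$$\mathcal E(X)=\operatorname{tr}(X^\top|2-W|X)+n^{-2/3}.$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

**Lemma 1.** *Let $\phi\in[-1,1]^n$ be deterministic with $\sum_i\phi_i=0$. Fix $\epsilon>0$ and $0<b\le1/4$, and put $\kappa=n^{-b}$ and $P=\mathbf 1\{|2-W|\le\kappa\}$. Then w.o.p., for all unit vectors $x$,*

$$\Big|\sum_i\phi_ix_i^2\Big|\le n^\epsilon\sqrt{\mathcal E(x)},\qquad\text{and}\qquad\Big|\sum_i\phi_ix_i^2\Big|\le n^\epsilon\kappa^{1/24}\sqrt{\mathcal E(x)}\quad\text{if }Px=x .$$

The first bound would leave an error as large as the Tracy–Widom fluctuation. The factor $\kappa^{1/24}$ removes it.

## 3 Discussion

The theorems concern dense graphs, a bounded parameter space and fixed $d$ and $k$. We make no claim for $M=\infty$ or for sparse graphs, and we have not examined finite-sample accuracy. We also give no algorithm for the global maximum. If the null fit is exact and the search under the alternative stops at a suboptimal point, the test is asymptotically conservative.

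The analogous problem for paired comparisons is to test the Bradley–Terry model against low-rank intransitivity. The noise matrix is then antisymmetric and the likelihood couples its two spectral edges. Lemma 1 does not cover that coupling, and we leave the problem open.

## 4 Appendix

The constants $c,C>0$ depend only on $d,k,M,c_0$ and may change from line to line. For arrays with $n$ rows and boundedly many columns, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_p$ the entrywise $\ell_p$-norm. Rows are written as column vectors. The notation $A\prec B$ means that $|A|\le n^\epsilon B$ for each fixed $\epsilon>0$ and large $n$. For random quantities this holds with probability tending to one, or w.o.p. where stated.

For sequences of numbers or of symmetric $k\times k$ matrices, put

$$\bar\phi=\frac1n\sum_i\phi_i,\qquad(S\phi)_i=\sum_jS_{ij}\phi_j,\qquad\langle\phi,\phi'\rangle=\frac1n\sum_i\operatorname{tr}(\phi_i\phi_i').$$

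Scalar sequences also act as diagonal matrices. By (2), $q_i\asymp1$ and $s_{ij}\asymp1$. Hence $S$ shrinks the diameter of a sequence by a factor $1-c$. On mean-zero sequences its spectrum lies in $[-1+c,1-c]$, and $(1-\varrho S)^{-1}$ is bounded in sup norm, uniformly for $0\le\varrho\le1$.

Call a sequence *smooth* if $\phi_i=\phi(\theta_i^*)$ for a function whose $C^{d+2}$-norm on $[-2M,2M]^{d+1}$ is at most $C$. By (2), $q$ is smooth. Fourier expansion after a cutoff gives two facts.

- **(S1)** If $N$ is a random seminorm with $\mathbb EN(\phi)\le a_n\|\phi\|_\infty$ for deterministic $\phi$, then $\mathbb E\sup_{\phi\text{ smooth}}N(\phi)\le Ca_n$.
- **(S2)** A kernel in $(\theta_i^*,\theta_j^*)$ with bounded derivatives of every order, such as $s_{ij}$, equals $\sum_lc_l\phi^{l}_i\psi^{l}_j$ with smooth factors and $\sum_l|c_l|\le C$.

We use four known results. Their hypotheses hold because $W$ has independent centered entries that are $O(n^{-1/2})$ and have variances of order $1/n$.

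**(R1)** [Bandeira et al. (2023), combined with the spectral universality theorem of Brailovskaya and van Handel (2024).] Let $\mathcal W=\sum_{i\le j}W_{ij}A_{ij}$, with deterministic symmetric $A_{ij}$ of size $O(n)$. Suppose that $W\mapsto\mathcal W$ has norm $O(1)$ for both the Frobenius and the operator norm. Put $\mathsf L=\sum_{i\le j}S_{ij}^{1/2}A_{ij}\otimes l_{ij}$, where the $l_{ij}$ are the creation operators on the full Fock space. These are isometries with orthogonal ranges. For any deterministic symmetric $A$, w.o.p. the spectrum of $A+\mathcal W$ lies within $n^{-1/7}$ of that of $A+\mathsf L+\mathsf L^*$. In the notation of those papers, $\sigma=O(1)$ and $\sigma_*,v,R=O(n^{-1/2})$.

**(R2)** [Alt et al. (2020), Remark 2.5 and Corollaries 2.7, 2.9.] Let $T$ be a bounded deterministic real diagonal matrix. For $\operatorname{Im}\omega>0$, let $\mathsf m(\omega)$ solve $1/\mathsf m=T-\omega-S\mathsf m$ with $\operatorname{Im}\mathsf m>0$, and suppose $\mathsf m$ is uniformly bounded. Let $E_-$ be the left endpoint of the support of the measure with Stieltjes transform $n^{-1}\sum_i\mathsf m_i$. Then $T-W\succeq E_--n^{-2/3+\epsilon}$ w.o.p.

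**(R3)** [Bloemendal et al. (2014).] Let $G=(W-2-\mathrm i\eta)^{-1}$ with $n^{-2/3}\le\eta\le10$. For deterministic unit vectors $x,y$, w.o.p.

$$x^\top Gy-m_{\rm sc}\,x^\top y\prec\Psi_\eta:=n^{-1/2}\eta^{-1/4}.$$

Here $m_{\rm sc}$ is the semicircle Stieltjes transform at $2+\mathrm i\eta$, so $|m_{\rm sc}|\le1$ and $\operatorname{Im}m_{\rm sc}\le C\sqrt\eta$. Also $\|W\|_{\rm op}\le2+n^{-2/3+\epsilon}$ w.o.p.

**(R4)** [Bourgade et al. (2014); Alt et al. (2020), Theorem 2.11.] The vector $(n^{2/3}(\lambda_j-2))_{j\le k}$ converges in law to $(\mathfrak a_j)_{j\le k}$.

### 4.1 Proof outline and supporting lemmas

Lemmas 2 and 3 concern only the noise. Lemma 4 removes the nuisance parameters. Lemma 5 shows that a maximizer has small energy, and Lemma 6 expands the likelihood there. The expansion contains a correction $Q$ caused by the unequal variances and the nuisance parameters. Lemma 7 shows that the gain from $Q$ is at most a fixed fraction, less than one, of the energy spent to obtain it.

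Define

$$\zeta_i=(1,z_i^*),\qquad e_i=\frac{\zeta_i}{q_i\sqrt n},\qquad g_i=\sum_jW_{ij}e_j,\qquad\Omega_i=\sum_js_{ij}e_je_j^\top .$$

Then $\Omega_i\succeq cI$, and $\|g\|_\infty\prec n^{-1/2}$ w.o.p. by Hoeffding's inequality.

Group the nodes according to the cell containing $\theta_i^*$ in a grid of mesh $n^{-1/(2d+2)}$. Given a set $\mathcal I$ of at most $Cn^{3/4}$ nodes, split off its members as singletons. A sequence is *adapted* if it is constant on the classes of one such partition. Put $c_1=\min\{1/10,1/(2d+2)\}$.

**Lemma 2.** *(a) If $m\in\mathbb R^n$ is deterministic and $\|m-1\|_\infty$ is at most a small constant, then w.o.p.*

$$W\preceq 1/m+Sm+n^{-2/3+\epsilon}.$$

*(b) W.o.p., the inequality*

$$\begin{aligned}\operatorname{tr}(X^\top WX)-2\sum_ig_i^\top D_iX_i\le{}&\sum_i(X_i-h_i)^\top m_i^{-1}(X_i-h_i)\\&+\sum_{i,j}S_{ij}(X_j-D_i^\top e_j)^\top m_i(X_j-D_i^\top e_j)+O(n^{-c_1})\end{aligned}\tag{4}$$

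*holds simultaneously for all $X,h\in\mathbb R^{n\times k}$ of norm at most $C$ with $h$ adapted, and all adapted or smooth $m,D$ with $cI_k\preceq m_i\preceq CI_k$, $D_i\in\mathbb R^{(d+1)\times k}$ and $|D_i|\le C$.*

**Lemma 3.** *Let $\kappa,P$ be as in Lemma 1. The following hold uniformly over smooth $\phi$ and vectors $\|x\|\le C$, with $\mathcal E=\mathcal E(x)$.*

*(a) Each of $\sum_i(\phi_i-\bar\phi)x_i^2$, $n^{-1/2}\sum_i\phi_ix_i$ and $\sum_i\phi_ig_ix_i$ is $\prec\sqrt{\mathcal E}$. If $Px=x$, each is $\prec\kappa^{1/24}\sqrt{\mathcal E}$.*

*(b) Both $\sum_i\phi_ig_ix_i^2$ and $\sum_iW_{ii}x_i^2$ are $\prec n^{-1/12}\mathcal E$.*

*(c) We have $\|x\|_4^2\prec\mathcal E+n^{-1/2}$. If also $\|x\|_\infty\le Cn^{-1/4}$, then*

$$\|x\|_3^3\prec n^{-1/4}\mathcal E+n^{-1/2},\qquad\|x\|_4^4\prec n^{-1/2}\mathcal E+n^{-1},\qquad\sqrt n\Big(\sum_i\phi_ix_i^3\Big)^2\prec\mathcal E^2+n^{-1/50}\mathcal E .$$

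By polarization, these bounds extend to mixed products of the columns of an $n\times k$ matrix.

Write the additional latent coordinates as $u_i=n^{1/4}q_iX_i\in\mathbb R^k$, the rows of $U$. Call $X$ *admissible* if $\|X\|\le C$ and $\|X\|_\infty\le Cn^{-1/4}$. To remove translations and rotations, let

$$\mathcal T=\Big\{\delta=(\delta^\beta_i,\delta^z_i)_{i\le n}:\ \sum_i\delta_i^z=0,\ \sum_iz_i^*\delta_i^{z\top}\text{ is symmetric}\Big\}.$$

Put $\ell(\delta,X)=\ell\{\Theta(\theta^*+\delta)+UU^\top\}$. Lemmas 4–7 hold with probability tending to one, uniformly in $X$.

**Lemma 4.** *(a) Every maximizer over $\mathcal M_{d+k}$ equals $\Theta(\theta^*+\delta)+UU^\top$ with $\delta\in\mathcal T$, $\|\delta\|\le C$, $X$ admissible and*

$$\sum_iq_i\zeta_iX_i^\top=0. \tag{5}$$

*The same holds over $\mathcal M_d$ with $X=0$.*

*(b) For admissible $X$, the maximum of $\ell(\cdot,X)$ on $\{\delta\in\mathcal T:\|\delta\|\le C\}$ is attained at a point $\delta_X$ that is stationary on $\mathcal T$. It satisfies $\|\delta_X\|_\infty\le Cn^{-1/4}$.*

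*(c) The null estimate $\hat\delta=\delta_0$ satisfies $\|\hat\delta\|_\infty\prec n^{-1/2}$ and $\hat\delta_i=q_i\Omega_i^{-1}g_i+r_i$, with $\|r\|\prec n^{-1/2}$.*

*(d) Let hats denote evaluation at $\theta^*+\hat\delta$, and put $\rho_i=\sum_{j\ne i}\{\mu(\hat\Theta_{ij}+u_i^\top u_j)-\hat p_{ij}\}\hat\zeta_j$. For some smooth $\phi$,*

$$2\{\ell(\delta_X,X)-\ell(\hat\delta,X)\}=\frac1n\sum_iq_i^2\rho_i^\top\Omega_i^{-1}\rho_i+\frac{\|\rho\|}{n^{3/2}}\sum_i\phi_i^\top\rho_i+O(n^{-5/4}\|\rho\|^2).$$

Define the profile objective $J(X)=2\{\ell(\delta_X,X)-\ell(\hat\delta,0)\}/n$.

**Lemma 5.** *There is $c_2\in(0,c_1]$ such that every admissible $X$ satisfying (5) and $J(X)\ge2k-n^{-1/2}$ also satisfies*

$$\mathcal E(X)\le n^{-c_2},\qquad\|X^\top X-2I\|_F\le n^{-c_2}. \tag{6}$$

For a given $X$, put

$$D_i=\Omega_i^{-1}\sum_js_{ij}e_jX_j^\top,\qquad\Gamma_i=D_i^\top\Omega_iD_i,\qquad\gamma=\operatorname{tr}\bar\Gamma,\qquad w_i=nX_iX_i^\top-X^\top X, \tag{7}$$

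$$Q(X)=-2\sum_ig_i^\top D_iX_i-\tfrac12\langle w,Sw\rangle+2\gamma .$$

**Lemma 6.** *For admissible $X$ satisfying (6),*

$$J(X)=\operatorname{tr}(X^\top WX)-\tfrac12\|X^\top X\|_F^2+Q(X)+O\{n^{-c}\mathcal E(X)\}.$$

**Lemma 7.** *Take $\kappa=n^{-c_2/8}$. There is a constant $\chi>1$ such that, under (5) and (6),*

$$Q(X)\le\chi^{-1}\operatorname{tr}\{X^\top|2-W|(1-P)X\}+n^{-c}\mathcal E(X).$$

*If instead $PX=X$ and $\|X\|\le C$, then $|Q(X)|\le n^{-c}\mathcal E(X)$.*

### 4.2 Proofs for Theorems 1 and 2 and Corollary 1

*Proof of Theorem 2.* By Lemma 4 and Condition 1, $\theta^*+\hat\delta$ is feasible and maximizes the null likelihood.

Step 1. We prove the lower bound. Let the columns of $X$ be $\sqrt{\lambda_j}\,x_j$ for $j\le k$, where the $x_j$ are orthonormal eigenvectors of $W$. Then $PX=X$, (6) holds, and $\mathcal E(X)=O_p(n^{-2/3})$ by (R4). Applying (R3) with $\eta=n^{-1/2}$ gives $x_j(i)^2\le2\eta\operatorname{Im}G_{ii}\prec n^{-3/4}$. Thus $\max_i|u_i|\to0$, and $(\theta^*+\delta_X,U)$ is feasible. Lemmas 6 and 7 give

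$$\Lambda_n/n\ge J(X)=\tfrac12\sum_{j\le k}\lambda_j^2+O_p(n^{-2/3-c}).$$

Step 2. We prove the upper bound. Take $X$ from a maximizer as in Lemma 4(a). Then $J(X)\ge\Lambda_n/n$, so (6) holds by Step 1 and Lemma 5. Lemmas 6 and 7 give

$$J(X)\le\operatorname{tr}\{X^\top f(W)X\}-\tfrac12\|X^\top X\|_F^2+n^{-2/3-c},$$

where

$$f(\lambda)=\lambda+\big(n^{-c}+\chi^{-1}\mathbf 1\{|2-\lambda|>\kappa\}\big)|2-\lambda|.$$

The function $f$ is increasing on $[2-\kappa,2+\kappa]$ and is at most $2-c\kappa$ to the left of this interval. Hence the $k$ largest eigenvalues of $f(W)$ are $f(\lambda_j)=\lambda_j+O_p(n^{-2/3-c})$. By the Eckart–Young theorem, $J(X)\le\frac12\sum_{j\le k}f(\lambda_j)^2+n^{-2/3-c}$. This proves (3). ∎

*Proof of Theorem 1.* By (3) and (R4),

$$\Lambda_n=2kn+2n\sum_{j\le k}(\lambda_j-2)+o_p(n^{1/3}).$$

The limit follows from (R4). It holds along every sequence of parameters satisfying Condition 1, and $F_k$ is continuous, so the convergence is uniform. ∎

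*Proof of Corollary 1.* Part (a) follows from Theorem 1. For any $\Theta,\Theta^*\in\mathcal M_{d+k}$, the difference $\Theta-\Theta^*$ has bounded rank and bounded entries. Since $\|(a_{ij}-p_{ij})\|_{\rm op}\le C\sqrt n$ w.o.p., Taylor's theorem gives

$$2\{\ell(\Theta)-\ell(\Theta^*)\}\le Cn-c\|\Theta-\Theta^*\|_F^2 . \tag{8}$$

After centering rows and columns, every $\Theta\in\mathcal M_d$ has rank at most $d$. So $\|\Theta-\Theta^*\|_F$ is at least the eigenvalue in (b), and (8) gives $\Lambda_n\ge3kn$. This proves (b). For (c), apply (b) to the dimensions below $d$ and Theorem 1 to $d$. ∎

## 5 Supplementary material: proofs of the lemmas

For $\mathsf L$ as in (R1) and deterministic $Z\succ0$, we have $\mathsf L^*Z\mathsf L=\mathbb E(\mathcal WZ\mathcal W)$. Therefore

$$Z^{-1}+\mathbb E(\mathcal WZ\mathcal W)-\mathsf L-\mathsf L^*=(Z^{-1/2}-Z^{1/2}\mathsf L)^*(Z^{-1/2}-Z^{1/2}\mathsf L)\succeq0. \tag{9}$$

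When $\mathcal W=W$, the operator $\mathsf L$ is an isometry and $\mathsf L^*\phi\mathsf L=S\phi$ for diagonal $\phi$. In this case write $W_{\rm f}=\mathsf L+\mathsf L^*$.

We also use the inequality of Talagrand (1995). A convex function of $W$ that is $C$-Lipschitz in Frobenius norm exceeds its median by $t$ with probability at most $4e^{-cnt^2}$.

### 5.1 Proof of Lemma 2

(a) Apply (R2) with $T=1/m+Sm$. The solution $\mathsf m$ is the vacuum expectation of the resolvent of $T-W_{\rm f}$, so $E_-\ge0$ by (9). It remains to bound $\mathsf m$.

Summing the imaginary parts of the equation gives $\sum_i(|\mathsf m_i|^{-2}-1)\operatorname{Im}\mathsf m_i>0$. Hence $\min_i|\mathsf m_i|<1$. Moreover,

$$\mathsf m_i-\mathsf m_j=\mathsf m_i\mathsf m_j\{T_j-T_i+(S\mathsf m)_i-(S\mathsf m)_j\}.$$

Suppose $\|\mathsf m\|_\infty\le1+c'$ for a small constant $c'$. Since $S$ contracts diameters, $\mathsf m$ has diameter at most $C\|T-2\|_\infty$. Thus $\|\mathsf m\|_\infty\le1+c'/2$ when $\|m-1\|_\infty$ is small. By continuity from $\omega=\mathrm i\infty$, this bound holds on the whole upper half-plane.

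(b) First fix $m,D,h$, and regard $X$ and $h$ as vectors in $\mathbb R^{nk}$. Put $y_i=D_i^\top g_i$ and

$$\mathcal W=\begin{pmatrix}W\otimes I_k&-y\\-y^\top&0\end{pmatrix},\qquad Z=\Big(\bigoplus_im_i+\sqrt n\,hh^\top\Big)\oplus\sqrt n .$$

By (R1) and (9), w.o.p. $\mathcal W\preceq Z^{-1}+\mathbb E(\mathcal WZ\mathcal W)+n^{-1/7}$.

Evaluate these quadratic forms at $(X,1)$. The form of $\mathcal W$ is the left side of (4). The form of $Z^{-1}$ is at most the first sum on the right plus $2n^{-1/2}$. The $i$th block of $\mathcal W(X,1)$ is $\sum_jW_{ij}(X_j-D_i^\top e_j)$, so $\bigoplus_im_i$ contributes exactly the second sum to the expectation. The two rank-one parts of $Z$ contribute $O(n^{-1/2})$. This proves (4) for a fixed triple, with error $O(n^{-1/7})$.

The supremum over $X$ of the difference of the two sides is convex and $C$-Lipschitz in $W$. It therefore exceeds $Cn^{-1/10}$ with probability at most $4\exp(-cn^{4/5})$. The adapted triples have a $1/n$-net of size $\exp(Cn^{3/4}\log n)$, so a union bound applies. Smooth sequences are within $O(n^{-c_1})$ of adapted ones. ∎

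### 5.2 Proof of Lemma 1

Let $t=(1-S)^{-1}\phi$ and $N=\langle t,t\rangle$. Lemma 2(a) with $m=1+\tau t$, applied on a fine grid of $\tau$, gives w.o.p.

$$2-W-\tau\phi+\tau^2t^2+C|\tau|^3+n^{-2/3+\epsilon}\succeq0\qquad\text{for all }|\tau|\le c. \tag{10}$$

Taking $\tau=\pm c\sqrt{\mathcal E(x)}$ proves the first bound.

For the second bound, we show that the rest of the spectrum uses up almost all of the term $\tau^2t^2$ in (10). Put

$$\eta=\kappa^{1/12},\qquad\varrho=1-\eta,\qquad G_0=(\varrho+\varrho^{-1}-W)^{-1}.$$

Let $G_{\rm f}$ be the same resolvent of $W_{\rm f}$. Both are positive with norm at most $2\eta^{-2}$, w.o.p. in the case of $G_0$.

Step 1. We prove a lower bound in the free model. Let $\psi$ be a unit vector and put $\Delta=\|(1-\mathsf L)\psi\|$. Then $\langle\psi,(2-W_{\rm f})\psi\rangle=\Delta^2$ and

$$\langle\phi\psi,G_{\rm f}\phi\psi\rangle=\varrho\,\|(1-\varrho\mathsf L^*)^{-1}\phi\psi\|^2 .$$

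Let $t'=(1-\varrho S)^{-1}\phi=t+O(\eta)$. The relation $\mathsf L^*t'\mathsf L=St'$ gives

$$\phi\psi=(1-\varrho\mathsf L^*)t'\psi+\varrho\mathsf L^*t'(1-\mathsf L)\psi .$$

Hence $(1-\varrho\mathsf L^*)^{-1}\phi\psi=t\psi+O(\eta+\Delta/\eta)$.

Write $t^2-N=(1-S)f$ with $f$ bounded. Then

$$\|t\psi\|^2-N=\langle\psi,f\psi\rangle-\langle\mathsf L\psi,f\mathsf L\psi\rangle=O(\Delta).$$

The form of $2-W_{\rm f}+\eta^4\phi G_{\rm f}\phi$ at $\psi$ is therefore at least $\Delta^2+\eta^4(N-C\eta-C\Delta/\eta)$. Minimizing over $\Delta$ yields

$$2-W_{\rm f}+\eta^4\phi G_{\rm f}\phi\succeq\eta^4(N-C_1\eta). \tag{11}$$

Step 2. We transfer (11) to $W$. For $E_*:=2-\eta^4(N-2C_1\eta)\le E\le3$, consider

$$\begin{pmatrix}E-W&\eta^2\phi\\\eta^2\phi&W-\varrho-\varrho^{-1}\end{pmatrix}.$$

Its Schur complement is $E-W+\eta^4\phi G_0\phi$. By (11), its free counterpart has an inverse of norm $O(\eta^{-5})=o(n^{1/7})$. By (R1) and a grid in $E$, w.o.p. the matrix is invertible for all these $E$. The Schur complement is positive definite at $E=3$, hence also at $E=E_*$.

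If $Px=x$ and $\|x\|=1$, then $\mathcal E(x)\le2\eta^{12}$. It follows that

$$x^\top\phi G_0\phi x\ge N-C\eta . \tag{12}$$

Step 3. For such $x$, write $\mathcal E=\mathcal E(x)$ and put $y=G_0\phi x$ and $\tau=\pm\sqrt{\mathcal E/\eta}$. Then $\|y\|\le2\eta^{-2}$ and $|\tau|\le C\eta^{11/2}$. We have

$$y^\top(2-W)y\le x^\top\phi G_0\phi x,\qquad\|(2-W)x\|\le\sqrt{\kappa\mathcal E},\qquad x^\top t^2x\le N+\eta,$$

where the last inequality comes from the first bound of the lemma. Evaluating (10) at $x+\tau y$ therefore gives

$$\tau\,x^\top\phi x\le Cn^\epsilon\mathcal E+\tau^2\big(N-x^\top\phi G_0\phi x+C\eta\big)+C|\tau|\eta^{-2}\sqrt{\kappa\mathcal E}.$$

By (12), the right side is at most $Cn^\epsilon\mathcal E$. Using both signs of $\tau$ gives $|x^\top\phi x|\le Cn^\epsilon\sqrt{\eta\mathcal E}$. Since $\sqrt\eta=\kappa^{1/24}$ and $\epsilon$ is arbitrary, the lemma follows. ∎

### 5.3 Proof of Lemma 3

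We treat one coordinate of $e$ and $g$ at a time. Let $R=\operatorname{Im}(W-2-\mathrm i\eta)^{-1}$, and let $R'$ be the same matrix at $\eta'$.

Step 1. For deterministic $\|\phi\|_\infty\le1$, we claim that

$$\mathbb E\sum_{i,j}\phi_i\phi_jg_ig_jR_{ij}\prec\sqrt\eta, \tag{13}$$

$$\mathbb E\sum_{i,j}\phi_i\phi_jg_ig_jR_{ij}R'_{ij}\prec\sqrt{\eta\eta'}+n^{-1/6}, \tag{14}$$

$$\mathbb E\sum_{i,j}\phi_i\phi_jR_{ij}^3\prec n\eta^{3/2}+\eta^{-3/4}. \tag{15}$$

We also claim (14) with $W_{ii}$ in place of $g_i$. Since $\Psi_\eta\le\sqrt\eta$, (R3) gives $R_{ii}\prec\sqrt\eta$, which handles the terms $i=j$.

Fix $i\ne j$. A derivative of $G_{ij}$ in directions $xy^\top+yx^\top$, with $x,y$ deterministic, real and of bounded norm, is a real polynomial in the quantities controlled by (R3). Two bounds follow, both w.o.p.

- Every such derivative of $R_{ij}$ of bounded order is $\prec\sqrt\eta$.
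- If all the vectors $x,y$ vanish at coordinate $j$, the derivative is $\prec\Psi_\eta\le n^{-1/3}$, because each monomial ends in an off-diagonal factor.

By resolvent expansion, both bounds persist uniformly when two entries of $W$ change by $O(n^{-1/2})$. They pass to expectations because $\|G\|_{\rm op}\le n^{2/3}$.

Each $W_{il}$ takes two values. Hence $\mathbb E(W_{il}F)=S_{il}\mathbb E\nabla_{il}F$, where $\nabla_{il}$ is the difference quotient between those values. Put $g_i^\circ=g_i-W_{ij}e_j$ and $g_j^\circ=g_j-W_{ij}e_i$. Then

$$\mathbb E(g_i^\circ F)=\mathbb E\mathcal A_iF,\qquad\mathcal A_i=\sum_{l\ne j}S_{il}e_l\nabla_{il}.$$

By Taylor's formula, $\mathcal A_i$ equals $n^{-1}\sum_{l\ne j}s_{il}e_l\partial_{il}$ plus at most $n$ second derivatives, taken at intermediate points and with coefficients $O(n^{-2})$. The first sum is a single derivative in a bounded direction of the above form, whose vectors vanish at $j$. So each application of $\mathcal A_i$ gains a factor $n^{-1}$.

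The operators $\mathcal A_i$ and $\mathcal A_j$ act on disjoint variables. Hence $\mathbb E(g_i^\circ g_j^\circ R_{ij})\prec n^{-2}\sqrt\eta$. The terms containing $W_{ij}e_i$ or $W_{ij}e_j$ obey the same bound, since these factors are $O(n^{-1})$. This proves (13).

One application of $\mathcal A_i$ gives $\mathbb E(g_ig_jR_{ij}R'_{ij})\prec n^{-3/2}\Psi_\eta\Psi_{\eta'}$, which proves (14). For the version with $W_{ii}$, replace $\mathcal A_i$ by $S_{ii}\nabla_{ii}$.

For (15), note that changing the signs of all $W_{il}$ with $l\ne i$ changes the sign of $R_{ij}$. Make these changes one at a time. The first two moments agree, and (R3) holds for every intermediate matrix. Third-order Taylor expansion, separating $l\ne j$ from $l=j$, gives

$$\mathbb ER_{ij}^3\prec n^{-1/2}\Psi_\eta^3+n^{-3/2}\eta^{3/2}.$$

Summing over $i\ne j$ proves (15).

Step 2. We prove (a) and (b). For dyadic $\eta\in[n^{-2/3},10]$, let $P_\eta=\mathbf 1\{\eta/2<|2-W|\le\eta\}$, with no lower restriction at $\eta=n^{-2/3}$. Then $P_\eta\preceq2\eta R$ and $\|P_\eta x\|^2\le C\mathcal E/\eta$. Consequently

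$$|y^\top x|\le C\sqrt{\mathcal E}\sum_\eta(y^\top Ry)^{1/2}.$$

For $y_i=\phi_i/\sqrt n$ or $y_i=\phi_ig_i$, each summand has expectation $\prec\eta^{1/4}$, by (R3) or (13). If $Px=x$, only $\eta\le2\kappa$ occurs. Together with Lemma 1, (S1) and Markov's inequality, this proves (a).

For $B=\operatorname{diag}(\phi_ig_i)$ or $B=\operatorname{diag}(W_{ii})$,

$$|x^\top Bx|\le C\mathcal E\sum_{\eta,\eta'}\frac{\|P_\eta BP_{\eta'}\|_{\rm op}}{\sqrt{\eta\eta'}} .$$

If $\eta\eta'\ge n^{-2/3}$, the summand is $\prec n^{-1/6}$ w.o.p., because $\|B\|_{\rm op}\prec n^{-1/2}$. Otherwise its square is at most $4\operatorname{tr}(BRBR')$, whose expectation is $\prec n^{-1/6}$ by (14). With (S1), this proves (b).

Step 3. We prove the norm bounds in (c). For a set $\mathcal J$ of $l$ nodes, Lemma 2(a) with $m=1+c\mathbf 1_{\mathcal J}$ bounds the median of $\lambda_{\max}(W+c'\mathbf 1_{\mathcal J})$ by $2+Cl/n+n^{-1/2}$. Talagrand's inequality and a union bound give, w.o.p. for all $\mathcal J$,

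$$\sum_{i\in\mathcal J}x_i^2\le C\mathcal E+C\sqrt{l/n}\,\log n .$$

So the $l$th largest $x_i^2$ is at most $C\mathcal E/l+C\log n/\sqrt{nl}$. The norm bounds follow by summing over $l$, using

$$\sum_l\min(n^{-1/2},\mathcal E/l)^{p/2}\le Cn^{-(p-2)/4}\mathcal E,\qquad p=3,4 .$$

Step 4. We bound the cubic sum. Put $a=1/50$. If $\mathcal E\ge n^{-1/2+a}$, the bound on $\|x\|_3^3$ suffices.

Otherwise let $\kappa'=n^{-1/2+3a}$ and $x'=\mathbf 1\{|2-W|\le\kappa'\}x$. Then $\|x-x'\|^2\le\mathcal E/\kappa'$, and both $\|x\|_4^2$ and $\|x'\|_4^2$ are $\prec n^{-1/2+a}$. By the Cauchy–Schwarz inequality,

$$\Big\{\sum_i\phi_i(x_i^3-x_i'^3)\Big\}^2\prec n^{-1/2-a}\mathcal E .$$

Choose a dyadic $\eta\asymp\sqrt{\kappa'\mathcal E}$, so that $\eta\le Cn^{-1/2+2a}$ and $x'^\top R^{-1}x'\le C\eta$. The Cauchy–Schwarz inequality for 3-tensors, (15) and (S1) give

$$\Big(\sum_i\phi_ix_i'^3\Big)^2\le C\eta^3\sum_{i,j}\phi_i\phi_jR_{ij}^3\prec\eta^{9/4}\le C\kappa'\mathcal E\eta^{1/4}\le n^{-1/2-a}\mathcal E .$$

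This completes the proof. ∎

### 5.4 Proof of Lemma 4

Let $\xi$ be the matrix $(a_{ij}-p_{ij})$ with zero diagonal, so that $\|\xi\|_{\rm op}\le C\sqrt n$. Let $Z_c$ be the matrix of centered true positions.

(a) By (8), a maximizer has $\|\Theta-\Theta^*\|_F\le C\sqrt n$. Center its positions, absorbing the change in $\beta$. The cross-product of $Z_c$ with these positions is a $d\times(d+k)$ matrix, so its kernel has dimension at least $k$. After a rotation, the positions therefore have the form $(Z,U)$ with $\zeta^\top U=0$. This is (5), and $|u_i|\le2M$.

Projecting $\Theta-\Theta^*$ on both sides away from the columns of $\zeta$ leaves $UU^\top$ plus a positive semidefinite matrix. Thus $\|UU^\top\|_F\le C\sqrt n$, and $X$ is admissible. Double centering then gives $\|ZZ^\top-Z_cZ_c^\top\|_F\le C\sqrt n$.

The Procrustes bound [Tu et al. (2016), Lemma 5.4] states that

$$\min_O\|ZO-Z_c\|\le C\|ZZ^\top-Z_cZ_c^\top\|_F/\sigma_{\min}(Z_c),$$

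where $O$ ranges over orthogonal matrices. At the optimum, $Z_c^\top ZO$ is symmetric. Take $\delta^z=ZO-Z_c$ and translate the first $d$ coordinates back by $\bar z^*$. Then $\delta\in\mathcal T$ and $\|\delta^z\|\le C$. The remaining part $(\delta_i^\beta+\delta_j^\beta)_{ij}$ of $\Theta-\Theta^*$ has Frobenius norm $O(\sqrt n)$, so $\|\delta^\beta\|\le C$.

(b) The gradient of $F=-\ell(\cdot,X)$ has blocks $\sum_{j\ne i}\{\mu(\Theta_{ij})-a_{ij}\}(1,z_j)$. Let $\mathcal V$ be its Hessian, and let $V$ be the expected Hessian at $\delta=0$, $X=0$.

For $f\in\mathcal T$, Condition 1 and the two constraints give $\|f\zeta^\top+\zeta f^\top\|_F^2\ge cn\|f\|^2$. The form $f^\top\mathcal Vf$ is a weighted sum of the squared off-diagonal entries of this matrix, with the current positions in place of the true ones, plus a term bounded by $C\|\mu(\Theta)-a\|_{\rm op}\|f\|^2\le C\sqrt n\|f\|^2$. Hence $V,\mathcal V\succeq cn$ on $\mathcal T$ whenever $\|\delta\|\le C$. It suffices to find a stationary point.

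Let $V^+$ invert the compression of $V$ to $\mathcal T$ and vanish on $\mathcal T^\perp$. With $V_i=nq_i^{-2}\Omega_i-2v_{ii}\zeta_i\zeta_i^\top$, we have

$$(Vf)_i=V_if_i+\sum_jv_{ij}\zeta_j\zeta_i^\top f_j .$$

If $f=V^+y$, then $\|f\|\le C\|y\|/n$ and $Vf-y\in\mathcal T^\perp$. The elements of $\mathcal T^\perp$ are affine functions of $z_i^*$. Therefore

$$(V^+y)_i=V_i^{-1}y_i+n^{-3/2}\|y\|\phi_i\quad\text{with $\phi$ smooth}. \tag{16}$$

In particular, $V^+$ has norm $O(1/n)$ on both $\ell_2$ and $\ell_\infty$.

Put $|\delta|_*=\|\delta\|_\infty+n^{-1/4}\|\delta\|$. When $|\delta|_*\le Cn^{-1/4}$, we can write $V-\mathcal V=\xi\otimes\operatorname{diag}(0,I_d)+E$. Here $E$ is symmetric and its absolute row sums are at most

$$C\big(n\|\delta\|_\infty+\sqrt n\,\|U\|\big)\le Cn^{3/4}. \tag{17}$$

Since $\|\xi f\|\le C\sqrt n\|f\|\le Cn^{3/4}|f|_*$, the map $\delta\mapsto\delta-V^+\nabla F(\delta)$ has Lipschitz constant $O(n^{-1/4})$ for $|\cdot|_*$ on this ball of $\mathcal T$. Its value at zero has norm $O(n^{-1/4})$, because $\|\nabla F(0)\|_\infty\le Cn^{3/4}$ and $\|\nabla F(0)\|\le Cn$. Its fixed point is $\delta_X$.

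(c) Stationarity gives $\hat\delta=V^+\xi\zeta+V^+(V-\bar{\mathcal V})\hat\delta$, where $\bar{\mathcal V}$ averages the Hessian over the segment from $0$ to $\hat\delta$. By (17) with $U=0$, the second term has sup norm $O(n^{-1/2})$ and Euclidean norm $O(n^{-1/2}+\|\hat\delta\|_\infty)$.

By (16), $(V^+\xi\zeta)_i-V_i^{-1}(\xi\zeta)_i$ is a deterministic linear function of $\xi\zeta$ with norm $O(n^{-3/2})$. By Hoeffding's inequality it is $\prec n^{-1}$, uniformly in $i$. Finally, $V_i^{-1}(\xi\zeta)_i=q_i\Omega_i^{-1}g_i+O(n^{-1})$. Both claims follow.

(d) On the segment from $\hat\delta$ to $\delta_X$ we have $\|\mathcal V-V\|_{\rm op}\le Cn^{3/4}$. Also $\nabla F(\hat\delta)-\rho\in\mathcal T^\perp$. So the left side of (d) is $\{1+O(n^{-1/4})\}\rho^\top V^+\rho$. Now apply (16). ∎

### 5.5 Proof of Lemma 5

In this proof, $\approx$ and $\lessapprox$ allow additive errors $O(n^{-c})$.

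Step 1. We reduce to a quadratic problem. Let $f=\delta_X-\hat\delta$. The change in the log-odds is

$$\Phi=UU^\top+f\hat\zeta^\top+\hat\zeta f^\top+f^zf^{z\top}.$$

Expand the likelihood at $\hat\Theta$. In the linear term, the two middle summands vanish by stationarity, and the last contributes $O(\sqrt n)$. By Lemma 4(c), the linear term divided by $n$ is therefore $\approx A(X)$, where

$$A(X)=\operatorname{tr}(X^\top WX)-2\sum_ig_i^\top D_iX_i$$

and $D$ is given by (7).

The Taylor remainder of each edge is nonpositive. Let $\mathcal I=\{i:|u_i|>n^{-1/8}\}$, which has $O(n^{3/4})$ elements. We discard the remainders on $\mathcal I\times\mathcal I$. Elsewhere $|\Phi_{ij}|\le Cn^{-1/8}$, so the quadratic approximation applies. With $\nu_i=f_i/q_i$,

$$J(X)\lessapprox A(X)-\tfrac12\sum_{(i,j)\notin\mathcal I^2}s_{ij}(X_i^\top X_j+\nu_i^\top e_j+e_i^\top\nu_j)^2 . \tag{18}$$

Step 2. We apply (4). Use the partition determined by $\mathcal I$. At a cost $O(n^{-c})$, we may treat $s$, $e$ and $D$ as constant on its classes. Let $h$ be the class average of $X$, and put $X'=X-h$. Define $\nu'$ in the same way. Let $y_i$ be the class average of $nX_i'X_i'^\top$, and put

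$$\Xi_i=\sum_js_{ij}(h_j-D_i^\top e_j)(h_j-D_i^\top e_j)^\top,\qquad\Upsilon=Sy+\Xi .$$

Thus $\Xi_i$ is the residual Gram matrix of the weighted regression of $h$ on $e$. Since $n^{-1/2}\sum_jq_j\zeta_je_j^\top\succeq cI$, we have

$$\operatorname{tr}\Xi_i\ge c\|h\|^2-C\Big|n^{-1/2}\sum_jq_j\zeta_jh_j^\top\Big|^2-O(n^{-c_1}). \tag{19}$$

By (5), the middle term is $\approx0$.

The matrix inside the square in (18) is the sum of $X'X'^\top$, the matrix $X'h^\top+\nu'e^\top$, its transpose, and a matrix constant on pairs of classes. These four parts are orthogonal for the weights in (18), and the first three vanish on $\mathcal I^2$. Drop the fourth and minimize over $\nu'$. This gives

$$J(X)\lessapprox A(X)-\tfrac12\langle y,Sy\rangle-\langle y,\Xi\rangle . \tag{20}$$

By (4), for adapted $m$,

$$J(X)\lessapprox\langle y,m^{-1}\rangle+\langle m,\Upsilon\rangle-\tfrac12\langle y,\Upsilon\rangle-\tfrac12\langle y,\Xi\rangle .$$

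Step 3. We choose $m$. Suppose first that $\Upsilon_i\succeq cI$ for all $i$. Let $\vartheta(x)$ be $\sqrt x$ truncated to $[1,3]$, and put

$$N_i=\Upsilon_i^{1/2}y_i\Upsilon_i^{1/2},\qquad m_i=\Upsilon_i^{-1/2}\vartheta(N_i)\Upsilon_i^{-1/2}.$$

For $x\ge0$ we have $x/\vartheta(x)+\vartheta(x)-x/2\le2-(\sqrt x-2)^2/18$. Hence

$$J(X)\lessapprox2k-\frac1{18n}\sum_i\|N_i^{1/2}-2I\|_F^2-\tfrac12\langle y,\Xi\rangle . \tag{21}$$

To justify the supposition, run this argument with $\Upsilon+c'I$ in place of $\Upsilon$, for a small fixed $c'$. This adds $O(c')$ to the right side of (21). Since $J(X)\ge2k-n^{-1/2}$, at least half of the resulting $N_i$ satisfy $N_i\succeq I$. For those indices $y_i\succeq cI$, and so $\Upsilon\succeq Sy\succeq cI$.

Step 4. We identify the profile. By (21), $n^{-1}\sum_i\|y_i-4\Upsilon_i^{-1}\|_F\approx0$ and $\langle y,\Xi\rangle\approx0$. With (19), this gives $h\approx0$. Consequently $D\approx0$, $\Xi\approx0$ and $\Upsilon\approx4S(\Upsilon^{-1})$, uniformly in $i$.

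Operator convexity of the inverse gives $\{S(\Upsilon^{-1})\}^{-1}\preceq S\Upsilon$. Hence $\Upsilon\preceq S^2\Upsilon+O(n^{-c})$. For a unit vector $x\in\mathbb R^k$, put $\phi_i=x^\top\Upsilon_ix$. Then

$$\max_i\phi_i\lessapprox(1-c)\max_i\phi_i+c\bar\phi,$$

so $\max_i\phi_i\approx\bar\phi$. Therefore $n^{-1}\sum_i\|\Upsilon_i-\bar\Upsilon\|_F\approx0$. The relation $\Upsilon\approx4S(\Upsilon^{-1})$ now forces $\Upsilon\approx2I$.

It follows that $X^\top X\approx2I$ and $\langle y,Sy\rangle\approx4k$. By (20), $\operatorname{tr}(X^\top WX)\ge4k-O(n^{-c})$. Since $\lambda_1\le2+n^{-1/2}$, this proves (6). ∎

### 5.6 Proof of Lemma 6

Write $\mathcal E=\mathcal E(X)\in[n^{-2/3},n^{-c_2}]$, and call a term negligible if it is $O(n^{-c}\mathcal E)$. Any term that is $\prec n^{-1}$, $\prec n^{-1/2}\sqrt{\mathcal E}$ or $\prec\mathcal E^{3/2}$ is negligible. Applying Lemma 3(a) to the kernel $s$ and its derivatives shows that $D/(n^\epsilon\sqrt{\mathcal E})$ is smooth.

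We expand $2\{\ell(\hat\delta,X)-\ell(\hat\delta,0)\}/n$ in powers of $u_i^\top u_j$, and then add the term in Lemma 4(d).

*First order.* This term is

$$n^{-1/2}\sum_{i\ne j}q_iq_j(a_{ij}-\hat p_{ij})X_i^\top X_j .$$

With $p$ in place of $\hat p$, it equals $\operatorname{tr}(X^\top WX)$ up to a diagonal term, which is negligible by Lemma 3(b). Expand $\hat p_{ij}-p_{ij}$ to second order in $(\hat\delta_i,\hat\delta_j)$. The remainder and the terms $i=j$ contribute $\prec n^{-1}$. The linear part contributes

$$-2\sum_iq_i^{-1}\hat\delta_i^\top\Omega_iD_iX_i=-2\sum_ig_i^\top D_iX_i+O(\|r\|\,\|D\|_\infty),$$

and the error is negligible. By (S2) and Lemma 3(a), the part bilinear in $\hat\delta_i$ and $\hat\delta_j$ contributes $\prec n^{-1/2}\mathcal E$. The part quadratic in one of them contributes $\prec\sqrt{\mathcal E}\sum_i|\hat\delta_i|^2|X_i|\prec n^{-1/2}\sqrt{\mathcal E}$.

*Second order.* This term is $-\frac12\sum_{i\ne j}q_i^2q_j^2\hat v_{ij}(X_i^\top X_j)^2$. The missing diagonal is $O(\|X\|_4^4)$, which is negligible. Replacing $\hat v$ by $v$ produces an error $\prec n^{-1}$ and a bounded number of sums $\sum_i\phi_i^\top\hat\delta_iX_{il}X_{il'}$ with $\phi$ smooth. By Lemmas 3(b) and 4(c), these sums are $\prec n^{-1/12}\mathcal E+\|r\|\,\|X\|_4^2$, which is negligible. Since $S$ is doubly stochastic, what remains is

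$$-\tfrac12\|X^\top X\|_F^2-\tfrac12\langle w,Sw\rangle .$$

*Third order.* This term is $-\frac16\sqrt n\sum_{i\ne j}q_i^3q_j^3\mu''(\hat\Theta_{ij})(X_i^\top X_j)^3$. Replacing $\hat\Theta$ by $\Theta^*$ and adding the diagonal costs $\prec\|X\|_3^6+\|X\|_4^4$, which is negligible. The resulting sum is negligible by (S2) and the cubic bound in Lemma 3(c).

*Remainder.* It is $O(n\|X\|_4^8)\prec\mathcal E^2+n^{-1}$.

*Profiling.* Taylor's theorem gives

$$\rho_i/n-q_i^{-1}\Omega_iD_iX_i\prec n^{-1/2}|X_i|+|X_i|^2 .$$

This error has Euclidean norm $\prec n^{-1/2}+\mathcal E$, which is $O(n^{-c}\sqrt{\mathcal E})$. In particular, $\|\rho\|/n\prec\sqrt{\mathcal E}$.

Divide the formula in Lemma 4(d) by $n$. Its last term is negligible. Its middle term is negligible because $n^{-1/2}\sum_iq_i^{-1}\phi_i^\top\Omega_iD_iX_i\prec\mathcal E$ by Lemma 3(a). Its first term is $\sum_iX_i^\top\Gamma_iX_i$ up to a negligible error. By Lemma 3(a) and (6), this sum differs negligibly from $2\gamma$.

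Adding the contributions proves the lemma. ∎

### 5.7 Proof of Lemma 7

Let $\mathsf s(X)$ be the linear map

$$\phi\mapsto\Big(\sum_i(\phi_i-\bar\phi)X_iX_i^\top,\ \ n^{-1/2}\sum_i\phi_iX_i,\ \ \sum_i\phi_ig_iX_i^\top\Big),$$

normed by its supremum over smooth $\phi$. By (S2), $Q(X)$ is a bounded quadratic form in $\mathsf s(X)$. The second assertion of the lemma therefore follows from Lemma 3(a). We prove the first.

Step 1. We magnify $X$. Put $\mathcal E=\mathcal E(X)$ and

$$\mathcal E_0=n^{-c_2/2},\qquad K=\sqrt{\mathcal E_0/\mathcal E}\ge n^{c_2/4},\qquad Y=PX+K(1-P)X .$$

Then $\mathcal E(Y)\le\mathcal E_0$ and

$$K^2\|(1-P)X\|^2\le\mathcal E_0/\kappa=n^{-c_2/8}\sqrt{\mathcal E_0}.$$

In particular, $Y^\top Y=2I+O(n^{-c})$.

In the linear components of $\mathsf s(Y)-K\mathsf s(X)$, only $(1-K)\mathsf s(PX)$ remains. In the quadratic component the cross terms cancel, leaving

$$(1-K)\mathsf s(PX)+(K^2-K)\mathsf s\{(1-P)X\}.$$

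Lemma 3(a) thus gives $\|\mathsf s(Y)-K\mathsf s(X)\|\le n^{-c}\sqrt{\mathcal E_0}$ and $\|\mathsf s(Y)\|\prec\sqrt{\mathcal E_0}$. Using also (5), we obtain

$$Q(Y)=K^2Q(X)+O(n^{-c}\mathcal E_0),\qquad n^{-1/2}\sum_iq_i\zeta_iY_i^\top=O(n^{-c}\sqrt{\mathcal E_0}). \tag{22}$$

Step 2. We apply (4) to $Y$. Its error $O(n^{-c_1})$ is now of smaller order than $\mathcal E_0$. In this step $D,\Gamma,\gamma,w$ refer to $Y$, and $h$ is the class average of $Y$ for $\mathcal I=\emptyset$.

Taking $m=I$ and zero in place of $D$ in (4) gives $\|h\|^2\le C\mathcal E_0$. For $\Xi$ defined as in Section 5.5, $\operatorname{tr}\bar\Xi=\|h\|^2-\gamma+O(n^{-c_1})$. So (19) and (22) give

$$\gamma\le(1-c)\|h\|^2+O(n^{-c}\mathcal E_0). \tag{23}$$

For constants $\chi>1$ and $c_3>0$ to be chosen, put

$$t=-\tfrac\chi2Sw+c_3S^2w .$$

Then $\bar t=0$, and $t/(n^\epsilon\sqrt{\mathcal E_0})$ is smooth by Lemma 3(a). Apply (4) with $m=I+t$, with $\chi D$ in place of $D$, and with this $h$.

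Expand $m^{-1}=I-t+t^2+O(|t|^3)$, and use Lemma 3(a) and $Y^\top Y=2I+O(n^{-c})$ for the term $t^2$. Up to $O(n^{-c}\mathcal E_0)$, the first sum in (4) is

$$\|Y\|^2-\|h\|^2-\langle t,w\rangle+2\langle t,t\rangle .$$

The second sum is exactly $\langle I+t,\,Y^\top Y+Sw-(2\chi-\chi^2)\Gamma\rangle$. To the same precision, it equals

$$\|Y\|^2+\langle t,Sw\rangle-(2\chi-\chi^2)\gamma .$$

Rearranging and substituting for $t$ gives

$$\operatorname{tr}\{Y^\top(2-W)Y\}-\chi Q(Y)\ge\|h\|^2-\chi^2\gamma+\langle Sw,\pi_\chi(S)Sw\rangle-O(n^{-c}\mathcal E_0), \tag{24}$$

where

$$\pi_\chi(x)=\tfrac\chi2+c_3(1-x)-2\big(\tfrac\chi2-c_3x\big)^2 .$$

We have $\pi_1(x)=c_3(1+x-2c_3x^2)$. For small $c_3$, this is bounded below by a positive constant on $[-1+c,1]$, which contains the spectrum of $S$. Fix such a $c_3$. Then choose $\chi>1$ so close to one that $\pi_\chi\ge0$ on this interval and $\chi^2(1-c)\le1$ for the constant in (23). The right side of (24) is then at least $-O(n^{-c}\mathcal E_0)$.

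Step 3. We return to $X$. By construction,

$$\operatorname{tr}\{Y^\top(2-W)Y\}\le\mathcal E+K^2\operatorname{tr}\{X^\top|2-W|(1-P)X\}.$$

Combine this with (22) and (24), and divide by $\chi K^2$. Since $\mathcal E_0/K^2=\mathcal E$ and $K^{-2}\le n^{-c_2/2}$, the lemma follows. ∎
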